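\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{longtable}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{ranklemma}{Lemma \ref{lem:rank}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Prob}{\textup{(\textbf{P})}}

\title{Single machine schedules with temperature and color setups for any number of colors: shortest paths, approximation and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider jobs that each have a process temperature and a color and that are to be sequenced on one machine. The total temperature change is to be minimized subject to at most $\hat k$ color changes. Leib, Heller and K\"uhn solved this problem in polynomial time for two colors, and left open both the case of a fixed larger number of colors and the general case. We settle both. For $N$ jobs and $q$ colors, an optimal schedule can be computed in time $O(N\log N+9^q(\hat k-q+2)N)$. This is at most quadratic for every fixed $q$, whereas the known search graph for two colors has cubic size in the worst case. If the number of colors is part of the input, the problem is strongly NP-hard, but it has a polynomial-time approximation scheme that never exceeds the bound $\hat k$. When the roles of the two criteria are exchanged, no such scheme exists unless $\mathrm P=\mathrm{NP}$.
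\end{abstract}

\section{Introduction}\label{sec:introduction}

Sequencing jobs on a machine whose setup cost depends on the preceding job is in general as hard as the traveling salesman problem (cf.\ \cite{allahverdi}). Efficient algorithms therefore rely on special setup costs. The classical example is a machine whose state is one real number, such as a temperature (cf.\ \cite{gilmore}). Related routing problems along a track are solved by balancing and connecting an Eulerian multigraph (cf.\ \cite{atallah,ball}), and transportation on a line stays tractable when a limited number of reload stations may be chosen (cf.\ \cite{raebiger}). For points on a few parallel lines, shortest rectilinear tours can be found by a sweep that records degree parities and connected components (cf.\ \cite{ratliff,cambazard}).

In this work, the state of the machine consists of a temperature and a color. The model comes from the calendering step in flooring production, where changing the temperature costs energy and changing the color requires cleaning. It was treated heuristically by Leib, Finhold and Heller \cite{heuristic}. Leib, Heller and K\"uhn \cite{source} then proved that, for two colors, some optimal schedule processes the blocks of each color in increasing order of temperature. From this they obtained a shortest path algorithm on a graph with order $\hat kN_0N_1$ nodes, where $\hat k$ bounds the number of color changes and $N_0,N_1$ are the sizes of the color classes. They showed by an example that their structure theorem fails for three colors, and they left open the complexity for a fixed number $q\ge 3$ of colors as well as for arbitrary $q$. We know of no later progress on these questions.

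We prove a structure theorem for any number of colors and use it for three results. First, we solve the problem exactly in time $O(N\log N+9^q(\hat k-q+2)N)$ for $N$ jobs. It is thus fixed-parameter tractable in the number of colors, and for two colors the time drops to $O(N\log N+\hat kN)$. Second, we give a polynomial-time approximation scheme for an unrestricted number of colors. Third, we show that the unrestricted problem is strongly NP-hard, so that neither an exact polynomial algorithm nor a fully polynomial scheme exists unless $\mathrm P=\mathrm{NP}$. The Eulerian description and the sweep follow ideas of Ratliff and Rosenthal \cite{ratliff}, and the single-exponential dependence on $q$ uses the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof \cite{bckn}. Section~\ref{sec:problem} fixes the notation and Section~\ref{sec:theory} contains the structural results. Sections~\ref{sec:algorithm}, \ref{sec:ptas} and~\ref{sec:hardness} prove the three results in turn, and Section~\ref{sec:outlook} lists remaining questions.

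\section{Problem Description}\label{sec:problem}

Let $P$ be a set of $N\ge2$ \emph{jobs}. A job $p$ has a \emph{process temperature} $t(p)$ and a \emph{color} $c(p)\in\{1,\dots,q\}$, and every color occurs. Only differences of temperatures matter, so we do not insist that temperatures be positive. A \emph{schedule} $S=(S_1,\dots,S_N)$ is an ordering of $P$, and a \emph{step} of $S$ is a pair of consecutive jobs. The total temperature change and the number of color changes are
\[
T(S):=\sum_{i=1}^{N-1}|t(S_{i+1})-t(S_i)|,\qquad
C(S):=|\{i \mid c(S_i)\ne c(S_{i+1})\}|.
\]
Every schedule satisfies $q-1\le C(S)\le N-1$. The problem of \cite{source}, in the form proposed there for several colors, reads as follows.

\medskip
\noindent\Prob\ Given $P$ and an integer $\hat k$ with $q-1\le\hat k\le N-1$, find a schedule $S$ that minimizes $T(S)$ subject to $C(S)\le\hat k$.
\medskip

We write $\OPT$ for the optimal value and call $r:=\hat k-(q-1)$ the \emph{surplus}. A \emph{block} of a schedule is a maximal contiguous part of one color, so $S$ has $C(S)+1$ blocks. Running times count an addition, subtraction or comparison of temperatures as one operation.

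We number the jobs $p_1,\dots,p_N$ such that the values $t_i:=t(p_i)$ are nondecreasing, breaking ties arbitrarily. For $1\le i<N$, \emph{gap $i$} lies between $p_i$ and $p_{i+1}$ and has length $\delta_i:=t_{i+1}-t_i\ge0$. A pair of jobs $p_a,p_b$ with $a<b$ \emph{spans} the gaps $a,\dots,b-1$. It is a \emph{link} if both jobs have the same color and no job with an index between $a$ and $b$ has this color. The link has left end $p_a$, right end $p_b$ and length $t_b-t_a$. The links of one color form a path through all jobs of that color. Hence the \emph{width} $w$, defined as the largest number of links that span a common gap, is at most $q$.

\section{Theoretical Results}\label{sec:theory}

For three or more colors, the inner blocks of an optimal schedule cannot always be given a common direction \cite[Section~5]{source}. We therefore leave the order and the directions of the blocks open, and instead bound how often a schedule passes any temperature.

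\begin{theorem}\label{thm:structure}
For any number of colors, \Prob\ has an optimal schedule with the following properties:
\begin{enumerate}[label=\alph*)]
\item Each block lists its jobs by increasing or by decreasing index.
\item Every step within a block is a link. In particular, blocks of the same color have disjoint index ranges.
\item Each gap is spanned by at most two steps that change the color, and hence by at most $w+2\le q+2$ steps in total.
\end{enumerate}
\end{theorem}

Properties a) and b) correspond to \cite[Lemmas~3.2 and~3.3]{source}, which are noted there to hold for any number of colors. Property c) takes over the role of the ordering of the blocks, which is special to two colors. We derive all three from a description of schedules by multigraphs.

A \emph{plan} $(K,\mu)$ consists of a set $K$ of links and of numbers $\mu_1,\dots,\mu_{N-1}\in\{0,1,2\}$. The links in $K$ are \emph{kept} and all other links are \emph{cut}. The components of the graph $(P,K)$ are called \emph{runs}, so a plan with $g$ cuts has $q+g$ runs. For every job $p_i$ we introduce a further vertex $h_i$, its \emph{hub}. The multigraph $H(K,\mu)$ on the jobs and hubs has the following edges:
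\begin{itemize}
\item the links in $K$, with their lengths;
\item $\mu_i$ copies of the \emph{connector} $h_ih_{i+1}$, of length $\delta_i$;
\item $2-\deg_K(p_i)$ copies of the \emph{spoke} $p_ih_i$, of length $0$.
\end{itemize}
Hubs without edges are omitted. Every job has degree exactly $2$. The plan is \emph{feasible} if $H(K,\mu)$ is connected and has at most two vertices of odd degree, that is, if it has an Euler trail. Let $d_i(K)$ be the number of kept links spanning gap $i$, and put $d_0=d_N=\mu_0=\mu_N=0$. The \emph{length} of the plan is the total length of its edges,
\begin{equation}\label{eq:length}
\ell(K,\mu)=\sum_{i=1}^{N-1}\bigl(d_i(K)+\mu_i\bigr)\delta_i .
\end{equation}

\begin{lemma}\label{lem:toplan}
For every schedule $S$ there is a feasible plan with at most $C(S)-(q-1)$ cuts and length at most $T(S)$.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_{k+1}$ be the blocks of $S$, where $k=C(S)$. Let $I_s$ be the interval from the smallest to the largest index in $B_s$, and let $u_s,v_s$ be its ends in the order in which $S$ processes them. Let $\omega$ be the walk on the path $h_1\cdots h_N$ that visits $h_{u_1},h_{v_1},h_{u_2},h_{v_2},\dots,h_{v_{k+1}}$ and moves monotonically from each of these hubs to the next. By the triangle inequality, its length is at most $T(S)$.

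We redistribute the jobs. Among the blocks $B_s$ of color $c(p_i)$ with $i\in I_s$, assign $p_i$ to the one whose interval has the smallest left end. Let $R_s$ be the set of jobs assigned to $B_s$. It consists of those jobs of the color of $B_s$ whose index lies in $I_s$ and exceeds the right ends of all intervals of this color that start further left. So $R_s$ is empty or consists of consecutive jobs of its color. Let $K$ be the set of links with both ends in the same $R_s$. The runs are the nonempty sets $R_s$, and hence at most $k+1-q$ links are cut.

Let $a\le b$ be the extreme indices of a nonempty $R_s$. Since $[a,b]\subseteq I_s$, the part of $\omega$ from $h_{u_s}$ to $h_{v_s}$ contains a monotone piece between $h_a$ and $h_b$, which is a single vertex if $a=b$. Replace this piece by a spoke, the links of $R_s$ and another spoke. This does not change the length. After doing so for all runs, let $\mu_i$ be the number of times the walk uses $h_ih_{i+1}$. The walk is then an Euler trail of $H(K,\mu)$, except that some $\mu_i$ may exceed $2$. As long as some $\mu_i\ge3$, decrease it by $2$. This preserves connectivity and all degree parities, and does not increase the length.
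\end{proof}

\begin{lemma}\label{lem:toschedule}
From a feasible plan $(K,\mu)$ with $g$ cuts one can compute in time $O(N)$ a schedule $S$ such that
\begin{enumerate}[label=\roman*)]
\item $S$ is a concatenation of the runs, each listed by increasing or by decreasing index, and
\item gap $i$ is spanned by at most $\mu_i$ steps between different runs.
\end{enumerate}
In particular, $C(S)\le q-1+g$ and $T(S)\le\ell(K,\mu)$.
\end{lemma}

\begin{proof}
The multigraph has $O(N)$ edges. As all jobs have degree $2$, it has an Euler trail that starts and ends at hubs, and this trail traverses each run together with its two spokes in one piece. Let $S$ list the jobs in the order of the trail, which gives i). If one run ends with $p_a$ and the next starts with $p_b$, then the trail moves from $h_a$ to $h_b$ along connectors. It thereby uses a connector of every gap that the step spans. No edge is used twice, so ii) follows. Gap $i$ is thus spanned by at most $d_i(K)+\mu_i$ steps, and \eqref{eq:length} yields the bound on $T(S)$.
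\end{proof}

The degree condition can also be read off from the gaps. We call gap $i$ \emph{odd} if $d_i(K)+\mu_i$ is odd.

\begin{lemma}\label{lem:parity}
$H(K,\mu)$ has at most two vertices of odd degree if and only if the odd gaps form an interval, which may be empty.
\end{lemma}

\begin{proof}
For $0\le i\le N$, exactly $d_i(K)+\mu_i$ edges leave the set of vertices with index at most $i$. This number has the parity of the number of odd vertices in that set. Jobs have even degree, so $h_i$ is odd exactly if the parity changes from $i-1$ to $i$. The values for $i=0$ and $i=N$ are $0$, and the claim follows.
\end{proof}

We can now prove the structure theorem.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Choose an optimal schedule $S$ with as few color changes as possible. Lemma~\ref{lem:toplan} gives a plan, say with $g$ cuts, and Lemma~\ref{lem:toschedule} turns it into a schedule $S^*$ with $T(S^*)\le T(S)$ and $C(S^*)\le q-1+g\le C(S)$. So $S^*$ is optimal, and $C(S^*)=q-1+g$ by the choice of $S$. The blocks of $S^*$ are therefore exactly the runs. Properties a) and b) follow from i), and c) follows from ii) and $\mu_i\le2$.
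\end{proof}

Lemmas~\ref{lem:toplan} and~\ref{lem:toschedule} also give the reformulation on which the rest of the paper is based.

\begin{corollary}\label{cor:plans}
$\OPT$ is the minimum length of a feasible plan with at most $r$ cuts.
\end{corollary}

\section{A Shortest Path Algorithm}\label{sec:algorithm}

We construct a layered graph whose paths are the feasible plans. Its layers follow the temperature axis rather than the order of processing, which is recovered only at the end by Lemma~\ref{lem:toschedule}.

Write a plan as a word $z_1\cdots z_N$. The letter $z_i$ specifies $\mu_i$ and whether the link with left end $p_i$, if there is one, is kept. There are at most six choices per letter. A prefix $x=z_1\cdots z_i$ determines all edges that have an end of index at most $i$. Let $H_x$ be the multigraph formed by these edges, and let $\ell(x)$ be its total length. The vertices of $H_x$ with index greater than $i$ form the set $U_x$ of \emph{terminals}. They are the right ends of the kept links spanning gap $i$, together with $h_{i+1}$ if $\mu_i>0$. The \emph{type} of $x$ is
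\[
(i,\;A,\;\mu_i,\;o,\;g),
\]
where $A$ is the set of kept links spanning gap $i$, $o$ is the number of hubs of odd degree among $h_1,\dots,h_i$, and $g$ is the number of cuts in $x$. The type determines $U_x$. The components of $H_x$ induce a partition $\pi(x)$ of $U_x$, and the type together with $\pi(x)$ is the \emph{state} of $x$.

For $i<N$ we call $x$ \emph{viable} if $o\le2$, $g\le r$ and every component of $H_x$ contains a terminal. A complete word is viable if it is a feasible plan with at most $r$ cuts. Every prefix of a viable word is viable. Indeed, $o$ and $g$ never decrease, and for $i<N$ a component without a terminal receives no further edges and does not contain $p_N$. We write $\pi\vee\rho$ for the finest common coarsening of two partitions.

\begin{lemma}\label{lem:state}
Let $x$ be a viable prefix with $i<N$ letters and let $y$ be a continuation of $x$.
\begin{enumerate}[label=\alph*)]
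\item The state of $xy$, its viability and $\ell(xy)-\ell(x)$ depend only on $y$ and the state of $x$.
\item Let $i\ge1$ and let $xy$ be complete and viable. Then there is a partition $\rho$ of $U_x$ such that, for every viable $x'$ of the same type as $x$, the word $x'y$ is viable if and only if $\pi(x')\vee\rho=\{U_x\}$. Moreover, $\ell(x'y)-\ell(x')=\ell(xy)-\ell(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ consist of $U_x$ and of the edges of $H_{xy}$ that are not in $H_x$, with their ends. All vertices of $G$ have index greater than $i$, so $G$ meets $H_x$ exactly in $U_x$. The links and connectors of $G$ are given by $y$, and its spokes by $y$ and $A$. Together with $\mu_i$, this determines the degrees of the hubs of index greater than $i$. Hence $G$, the added length and the type of $xy$ depend only on $y$ and the type of $x$.

Every component of $H_x$ contains a terminal. The components of $H_{xy}$ therefore correspond to those of the graph obtained from $G$ by contracting each class of $\pi(x)$. As all terminals of $xy$ are vertices of $G$, this proves a).

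For b), let $\rho$ be the partition of $U_x$ induced by the components of $G$. Since $H_{xy}$ is connected and $p_1$ is not in $G$, every component of $G$ meets $U_x$. So does every component of $H_{x'}$. Hence $H_{x'}\cup G$ is connected if and only if $\pi(x')\vee\rho=\{U_x\}$. The numbers of cuts and of odd vertices are the same for $x'y$ and $xy$.
\end{proof}

The search graph $\Gamma$ has layers $0,\dots,N$. The nodes of layer $i$ are the states of viable prefixes with $i$ letters, and layer $0$ consists of a single start node. Whenever $xz$ is viable for a letter $z$, an arc with label $z$ and weight $\ell(xz)-\ell(x)$ leads from the state of $x$ to the state of $xz$. By Lemma~\ref{lem:state}~a), the paths from the start node to layer $N$ correspond to the feasible plans with at most $r$ cuts, and lengths are preserved.

For fixed $q$, each layer has $O(r+1)$ nodes, so a shortest path in $\Gamma$ already solves \Prob\ in polynomial time. To obtain a single-exponential dependence on $q$, we discard most partitions by means of the following lemma of \cite{bckn}. Its short proof is included in Appendix~\ref{sec:appendix}.

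\begin{ranklemma}
Let $\mathcal F$ be a list of $n$ weighted partitions of a nonempty set $U$. In time $O(n\log n+n4^{|U|})$ one can select a sublist $\mathcal F'$ with at most $2^{|U|-1}$ entries such that the following holds. Whenever $\pi\in\mathcal F$ and $\pi\vee\rho=\{U\}$ for a partition $\rho$, some $\pi'\in\mathcal F'$ of no greater weight satisfies $\pi'\vee\rho=\{U\}$.
\end{ranklemma}

\begin{theorem}\label{thm:exact}
Problem \Prob\ can be solved in time $O(N\log N+9^w(r+1)N)$, where $w\le q$ and $r+1=\hat k-q+2$. The same computation yields the optimal values for all bounds from $q-1$ to $\hat k$.
\end{theorem}

\begin{proof}
After sorting the jobs, we process the layers in order and store for each type a list of viable prefixes. A prefix is represented by its state, its length, its last letter and a pointer to its predecessor. Layer $0$ stores the empty prefix. The candidates of layer $i$ are the viable one-letter extensions of the prefixes stored in layer $i-1$. For $1\le i<N$, a viable prefix has at least one terminal. We apply Lemma~\ref{lem:rank} to the candidates $x$ of each type, with partitions $\pi(x)$ and weights $\ell(x)$, and store the selected ones. For $i=N$ we store a shortest candidate of each type.

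Fix a feasible plan with $g\le r$ cuts and length $\lambda$. We claim that for every $i$ there is a feasible plan with $g$ cuts and length at most $\lambda$ whose prefix with $i$ letters is stored. This is clear for $i=0$. Given such a plan for $i-1$, write it as $xy$, where $x$ has $i$ letters. Then $x$ is a candidate, and for $i=N$ the claim follows at once. For $i<N$, take $\rho$ from Lemma~\ref{lem:state}~b). We have $\pi(x)\vee\rho=\{U_x\}$, so some stored $x'$ of the same type satisfies $\ell(x')\le\ell(x)$ and $\pi(x')\vee\rho=\{U_x\}$. The plan $x'y$ proves the claim. By Corollary~\ref{cor:plans} and Lemma~\ref{lem:toschedule}, layer $N$ thus provides an optimal solution for every bound up to $\hat k$.

For the running time, consider a type of layer $i$ with $|A|=a$. It has at most $a+1$ terminals, so at most $2^a$ prefixes are stored for it. The type determines the letter $z_i$. The preceding type is determined once we also know $\mu_{i-1}$ and whether a link with right end $p_i$ is kept. Hence there are at most six preceding types, each with at most $2^{a+1}$ stored prefixes, and the selection takes time $O(8^a)$. Since $\mu_i$, $o$ and $g$ have at most $9(r+1)$ joint values, the selections of one layer take time
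\[
O\Bigl((r+1)\sum_{a=0}^{w}\binom wa8^a\Bigr)=O\bigl(9^w(r+1)\bigr).
\]
We encode $A$ as a bit vector over the links spanning the current gap. Then each of the $O(3^w(r+1))$ extensions in a layer is generated in time polynomial in $w$, which is within the same bound.
\end{proof}

\begin{corollary}
For every fixed number of colors, \Prob\ is solvable in time $O(N\log N+\hat kN)$, and all Pareto optimal pairs $(C,T)$, with one schedule each, can be computed in time $O(N^2)$.
\end{corollary}

\section{An Approximation Scheme}\label{sec:ptas}

We now drop every restriction on the number of colors.

\begin{theorem}\label{thm:ptas}
For every $\varepsilon\in(0,1]$, a schedule $S$ with $C(S)\le\hat k$ and $T(S)\le(1+\varepsilon)\OPT$ can be computed in time $N^{O(1/\varepsilon)}$.
\end{theorem}

The graph $\Gamma$ is large only because of gaps that are spanned by many kept links. At such gaps, two extra connectors are cheap compared with the links. Once the connectors are present, the choice of the cuts has little influence on connectivity and can be made almost greedily. The next lemma makes this precise. A link is \emph{inside} an index interval $[a,b]$ if both of its ends have their index in $[a,b]$, and it \emph{leaves} $[a,b]$ if only its left end does.

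\begin{lemma}\label{lem:exchange}
Let $(K,\mu)$ be feasible, let $a<b$, and suppose that $p_a$ has a spoke in $H(K,\mu)$. Let the plan $(K',\mu')$ differ from $(K,\mu)$ only in the links inside $[a,b]$ and in $\mu_a,\dots,\mu_{b-1}$. Assume the following:
\begin{enumerate}[label=\roman*)]
\item For $a\le i<b$ we have $\mu'_i\in\{1,2\}$ and $d_i(K')+\mu'_i\equiv d_i(K)+\mu_i \pmod 2$.
\item If a color has a kept link spanning gap $a-1$ and a link inside $[a,b]$ that is not in $K$, then it has a link inside $[a,b]$ that is not in $K'$.
\end{enumerate}
Then $(K',\mu')$ is feasible.
\end{lemma}

\begin{proof}
Put $H:=H(K,\mu)$ and $H':=H(K',\mu')$. Both plans have the same odd gaps, so by Lemma~\ref{lem:parity} it suffices to show that $H'$ is connected. Let $Q$ and $Q'$ be the subgraphs of $H$ and $H'$ induced by the vertices with index in $[a,b]$. All edges outside these subgraphs are common to $H$ and $H'$. By i), the hubs $h_a,\dots,h_b$ lie in one component $Q_0$ of $Q'$.

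Any other component of $Q'$ consists of jobs that have no spoke in $H'$. It is therefore a path of kept links whose first job has a kept link to an index below $a$ and whose last job has a kept link to an index above $b$. So it contains all jobs of its color with index in $[a,b]$, and all links of this color inside $[a,b]$ belong to $K'$. By ii) they also belong to $K$. Hence the jobs of the path have no spoke in $H$ either, and the path is also a component of $Q$.

All remaining vertices of $Q$, among them $p_a$, lie in $Q_0$. Thus vertices that are connected in $Q$ are connected in $Q'$, and consequently all vertices of $H$ lie in one component of $H'$. A vertex of $H'$ that is not in $H$ is one of $h_a,\dots,h_b$ and is connected to $p_a$ in $Q_0$.
\end{proof}

Put $\theta:=\lceil2/\varepsilon\rceil$ and call a node of $\Gamma$ \emph{narrow} if its set $A$ has at most $\theta$ links. All nodes of layers $0$ and $N$ are narrow. We define a graph $\Gamma_\theta$ on the narrow nodes. For a narrow node $v$ in layer $a-1$, enumerate
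\begin{itemize}
\item an index $b\ge a$, a value of $\mu_b$, and a possibly empty interval $J$ of gaps;
\item a set of at most $\theta$ links leaving $[a,b]$;
\item a set $Z$ of at most $\theta$ links inside $[a,b]$, and a number $n\ge0$ not exceeding the number of other links inside $[a,b]$.
\end{itemize}
These data define letters $z_a,\dots,z_b$ as follows. Of the leaving links, exactly the enumerated ones are kept. Of the inside links, we cut those in $Z$ and the $n$ longest of the others, with ties broken by index. Together with the set $A$ of $v$, this determines $d_i$ for $a\le i<b$. For these $i$ we choose $\mu_i\in\{1,2\}$ such that gap $i$ is odd exactly if $i\in J$.

If the letters $z_a,\dots,z_b$ label a path of $\Gamma$ from $v$ to a narrow node $v'$, then $\Gamma_\theta$ receives a \emph{shortcut} from $v$ to $v'$ whose weight is the length of that path. The choice $b=a$ shows that every arc of $\Gamma$ between narrow nodes is a shortcut.

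\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
A layer has at most $N^\theta$ sets $A$ with $|A|\le\theta$, and a narrow type admits at most $N^{\theta+1}$ partitions. So there are $N^{O(\theta)}$ narrow nodes, and for each of them $N^{O(\theta)}$ choices are enumerated. By Lemma~\ref{lem:state}~a), a choice can be evaluated in polynomial time on any one prefix with the given state. We can therefore build the part of $\Gamma_\theta$ reachable from the start node and find a shortest path to layer $N$ in time $N^{O(\theta)}$. This path expands to a path of $\Gamma$, and by Lemma~\ref{lem:toschedule} it yields a schedule with at most $\hat k$ color changes and no greater length. It remains to show that $\Gamma_\theta$ contains such a path of length at most $(1+\varepsilon)\OPT$.

Let $(K,\mu)$ be a feasible plan of length $\OPT$ with at most $r$ cuts, and let $J$ be its interval of odd gaps. Call gap $i$ \emph{heavy} if $d_i(K)>\theta$. Every maximal sequence $a,\dots,b-1$ of consecutive heavy gaps defines an index interval $[a,b]$, and these intervals are pairwise disjoint. For each of them, $d_{a-1}(K)\le\theta<d_a(K)$. Hence $p_a$ is not the right end of a kept link and has a spoke.

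We modify the plan in each such interval. For every color that has a kept link spanning gap $a-1$ and a cut link inside $[a,b]$, put one such cut link into $Z$. Then $|Z|\le d_{a-1}(K)\le\theta$. Let $n$ be the number of cut inside links not in $Z$. Instead of these, cut the $n$ longest inside links not in $Z$. Finally choose $\mu_a,\dots,\mu_{b-1}\in\{1,2\}$ such that the odd gaps stay the same. By Lemma~\ref{lem:exchange} the plan remains feasible. The modification affects neither the values $d_i,\mu_i$ of other gaps nor the links at jobs outside $[a,b]$, so the intervals can be treated one after another.

The resulting plan $(K',\mu')$ has as many cuts as $(K,\mu)$, and the total length of its kept links is not larger. Therefore
\[
\ell(K',\mu')-\OPT\le2\sum_{i\text{ heavy}}\delta_i\le\frac2\theta\sum_{i=1}^{N-1}d_i(K)\delta_i\le\varepsilon\,\OPT .
\]
The path of $(K',\mu')$ in $\Gamma$ visits a narrow node in layers $0$ and $N$ and in every layer $i$ for which gap $i$ is not heavy. For each modified interval, the kept leaving links span gap $b$, so there are at most $\theta$ of them. Hence the piece of the path from layer $a-1$ to layer $b$ is a shortcut. Every other arc of the path joins two narrow nodes and is a shortcut as well.
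\end{proof}

\section{Hardness for an Arbitrary Number of Colors}\label{sec:hardness}

The last result shows that the two algorithms cannot be replaced by a single exact polynomial one unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Let the number of colors be part of the input.
\begin{enumerate}[label=\alph*)]
\item Deciding whether a schedule with $C(S)\le\hat k$ and $T(S)\le L$ exists is strongly NP-complete. It is also $\mathrm W[2]$-hard with the surplus $r$ as parameter.
\item Unless $\mathrm P=\mathrm{NP}$, problem \Prob\ has no fully polynomial-time approximation scheme.
\item Unless $\mathrm P=\mathrm{NP}$, minimizing $C(S)$ subject to $T(S)\le L$ has no polynomial-time approximation scheme.
\end{enumerate}
\end{theorem}

We reduce from \textsc{Set Cover}. One color will traverse the whole temperature range, and every element will be a round trip made of colors of its own. Each set will correspond to a place where one interruption of the first color allows us to insert the round trips of all its elements.

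Let $F_1,\dots,F_m$ be nonempty sets with union $V$, and put
\[
\sigma:=\sum_{j=1}^m|F_j|,\qquad D:=3m+1,\qquad \beta:=(\sigma+1)D .
\]
The set $F_j$ receives the \emph{window} $W_j:=[a_j,a_j+|F_j|D]$, where $a_1:=\beta$ and $a_{j+1}:=a_j+(|F_j|+1)D$. The windows are pairwise disjoint, and their lengths $|W_j|$ add up to $\sigma D$. All temperatures will be integers in $[0,M]$, where $M:=a_m+|F_m|D+\beta$. The multiples of $D$ in this range are called \emph{grid points}. They include $0$, $M$ and the ends of all windows. We label the grid points $a_j+D,\dots,a_j+|F_j|D$ bijectively with the elements of $F_j$. The jobs are as follows.
\begin{itemize}
\item The \emph{base color} has one job at every integer of $[0,M]$ that is not in the interior of a window.
\item Let $\lambda_1<\dots<\lambda_f$ be the grid points labeled with an element $v\in V$. Then $v$ receives $f$ colors, one for each of the intervals $[\lambda_1,\lambda_2],\dots,[\lambda_{f-1},\lambda_f]$ and a \emph{return color} for $[\lambda_1,\lambda_f]$. Each of these colors has one job at every integer of its interval. For $f=1$ this is a single job.
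\end{itemize}
There are $q=\sigma+1$ colors. The base color has one \emph{window link} for each window, and all other links of the instance are \emph{unit links} of length $1$. Let $L$ be the total length of all links. Then $M=O(\sigma m)$, $N\le q(M+1)$ and $L\le qM$.

\begin{lemma}\label{lem:complete}
If $V$ is covered by at most $r$ of the sets, then there is a schedule with $C(S)\le\sigma+r$ and $T(S)=L$.
\end{lemma}

\begin{proof}
Assign each element $v$ to one set of the cover that contains it, and let $\lambda_s$ be the point labeled $v$ in the window of that set. The round trip of $v$ processes the colors of $[\lambda_s,\lambda_{s+1}],\dots,[\lambda_{f-1},\lambda_f]$ increasingly, then the return color decreasingly, and then the colors of $[\lambda_1,\lambda_2],\dots,[\lambda_{s-1},\lambda_s]$ increasingly. It starts and ends at temperature $\lambda_s$, and its temperature change is the total length of the links of $v$.

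Now list the base jobs increasingly. Between the two base jobs at the ends of a window, insert the round trips assigned to it, by increasing starting temperature. The steps outside the round trips add up to $M$, so $T(S)=L$. There are at most $r+1$ blocks of the base color and $\sigma$ other blocks.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $r\le m$. If there is a schedule with $C(S)\le\sigma+r$ and $T(S)\le L$, then $V$ is covered by at most $r$ of the sets.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:toplan} there is a feasible plan $(K,\mu)$ with at most $r$ cuts and length at most $L$. Let $X$ be the set of all $j$ whose window link is cut, and call these windows \emph{open}. Let $Y$ be the set of cut unit links. Then $|X|+|Y|\le r\le m$. Let $u$ be the number of elements not covered by the sets $F_j$ with $j\in X$. We show that $u\le|Y|$. Adding one set for each such element then gives the desired cover.

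\emph{Step 1: Outside the open windows, connectors are rare.}
A \emph{cell} is an interval $e=[x,x+1]\subseteq[0,M]$ with integral $x$. It is contained in $[t_i,t_{i+1}]$ for exactly one gap $i$, and a link spans this gap exactly if its temperature range contains $e$. Put $\mu(e):=\mu_i$ and let $\gamma(e)$ be the number of cut links spanning this gap. Altogether the gap is spanned by an odd number of links, namely by one of the base color and by zero or two for each element. Hence
\begin{equation}\label{eq:odd}
\text{the gap of $e$ is odd}\iff\mu(e)\equiv\gamma(e)\pmod2 .
\end{equation}
The plan has length $L+\sum_e(\mu(e)-\gamma(e))\le L$, so
\begin{equation}\label{eq:budget}
\sum_e\mu(e)\le\sum_e\gamma(e)=\sum_{j\in X}|W_j|+|Y|\le\sigma D+m .
\end{equation}
Each of the margins $[0,\beta]$ and $[M-\beta,M]$ has at least $\beta-m>\sigma D+m$ cells with $\gamma(e)=0$. By \eqref{eq:budget}, each margin therefore has a cell with $\gamma(e)=\mu(e)=0$, and the gap of this cell is odd by \eqref{eq:odd}. By Lemma~\ref{lem:parity}, the gaps of all cells in windows are odd.

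All but at most $|Y|$ cells of the open windows have $\gamma(e)=1$, and hence $\mu(e)\ge1$ by \eqref{eq:odd}. They contribute at least $\sum_{j\in X}|W_j|-|Y|$ to the left side of \eqref{eq:budget}. So at most $2|Y|$ cells outside the open windows have $\mu(e)>0$. Call a cell \emph{active} if $\mu(e)>0$ or $\gamma(e)>0$. We conclude that at most $3|Y|<D$ active cells lie outside the open windows.

\emph{Step 2: Pools.}
Partition the integers $0,\dots,M$ into intervals, called \emph{pools}, by putting $x$ and $x+1$ together exactly if the cell $[x,x+1]$ is active. Each job and its hub belong to the pool of the job's temperature. Both ends of a connector of the plan lie in the same pool, and so do both ends of a cut link.

If a pool contains two consecutive grid points, then all $D$ cells between them are active. By Step~1, one of these cells lies in an open window. Windows end at grid points, so both points lie in this window. Since the windows are disjoint, every pool is of one of two kinds:
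\begin{enumerate}[label=(\Alph*)]
\item it contains a grid point, and all its grid points lie in one open window;
\item it contains at most one grid point, and none that lies in an open window.
\end{enumerate}

\emph{Step 3: Counting.}
We divide the jobs into $u+1$ \emph{groups}. The jobs of each uncovered element form one group, and all remaining jobs form the \emph{main group}. A group \emph{meets} a pool $\Pi$ if one of its jobs lies in $\Pi$ and has a spoke. Let $\nu(\Pi)$ be the number of groups that meet $\Pi$.

A job with a spoke is the first or last job of its color, an end of a cut window link, or an end of a link in $Y$. A job of the first two sorts lies at a grid point. It is a base job at $0$, at $M$ or at an end of an open window, or it belongs to the element that labels its grid point. In a pool of kind (A), all such jobs are in the main group. In a pool of kind (B), they are also in a single group, because a grid point has at most one label and $0$ and $M$ have none. Each link in $Y$ contributes at most one further group to one pool. Summing over the pools with $\nu(\Pi)\ge1$, we obtain
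\[
\sum_{\Pi}\bigl(\nu(\Pi)-1\bigr)\le|Y| .
\]
On the other hand, links stay within a group, connectors stay within a pool, and $H(K,\mu)$ is connected. So the bipartite graph that joins each group to the pools it meets is connected. If it contains $n$ pools, it has $u+1+n$ vertices and thus $\sum_\Pi\nu(\Pi)\ge u+n$ edges. This gives $u\le\sum_\Pi(\nu(\Pi)-1)\le|Y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
a) Membership in NP is clear. For $r\le m$ put $\hat k:=\sigma+r$, so that the surplus is $r$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the required schedule exists if and only if at most $r$ sets cover $V$. The number of jobs and all numbers in the instance are polynomially bounded. \textsc{Set Cover} is NP-complete \cite{karp} and $\mathrm W[2]$-hard with the size of the cover as parameter \cite[Chapter~13]{cygan}, and both claims follow.

b) All values $T(S)$ in these instances are integers, and $L$ is polynomially bounded. A solution within a factor $1+1/(L+1)$ of the optimum has value at most $L$ if and only if $\OPT\le L$.

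c) By \cite{alimonti}, there is a constant $\alpha>0$ such that the size $\tau$ of a minimum vertex cover of a cubic graph is NP-hard to approximate within a factor $1+\alpha$. Given a cubic graph with $m$ vertices, let $F_j$ be the set of edges at vertex $j$. Then $\sigma=3m$ and $\tau\ge m/2$. By the two lemmas, the minimum of $C(S)$ subject to $T(S)\le L$ equals $\sigma+\tau\le7\tau$. A schedule $S$ within a factor $1+\varepsilon$ of this minimum satisfies $\tau\le C(S)-\sigma\le(1+7\varepsilon)\tau$. The proofs of Lemmas~\ref{lem:toplan} and~\ref{lem:sound} turn it in polynomial time into a vertex cover of size at most $\min\{m,C(S)-\sigma\}$. Taking $\varepsilon=\alpha/7$ proves the claim.
\end{proof}

\section{Outlook}\label{sec:outlook}

Both complexity questions of \cite{source} are now answered. The calendering problem takes at most quadratic time for each fixed number of colors. For an unrestricted number it is strongly NP-hard, and it can be approximated arbitrarily well without violating the bound on the color changes.

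Two questions remain. The exponent in Theorem~\ref{thm:ptas} grows with $1/\varepsilon$, and Theorem~\ref{thm:hard} does not exclude a scheme with running time $f(\varepsilon)N^{O(1)}$. Furthermore, the reduction relies on colors with many closely spaced jobs, since these keep the effect of a single cut small. We do not know whether \Prob\ stays hard when every color has a bounded number of jobs.

\appendix
\section{Appendix}\label{sec:appendix}

The following statement and its proof are due to Bodlaender, Cygan, Kratsch and Nederlof (cf.\ \cite[Theorem~3.7]{bckn}). We give the version that uses plain Gaussian elimination.

\begin{lemma}\label{lem:rank}
Let $\mathcal F$ be a list of $n$ weighted partitions of a nonempty set $U$. In time $O(n\log n+n4^{|U|})$ one can select a sublist $\mathcal F'$ with at most $2^{|U|-1}$ entries such that the following holds. Whenever $\pi\in\mathcal F$ and $\pi\vee\rho=\{U\}$ for a partition $\rho$, some $\pi'\in\mathcal F'$ of no greater weight satisfies $\pi'\vee\rho=\{U\}$.
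\end{lemma}

\begin{proof}
Fix $u_0\in U$. For a partition $\pi$, let $v_\pi$ be the vector over $\mathrm{GF}(2)$ with one coordinate for each subset of $U$ containing $u_0$, equal to $1$ exactly if the subset is a union of classes of $\pi$. A set is a union of classes of both $\pi$ and $\rho$ if and only if it is a union of classes of $\pi\vee\rho$. If $\pi\vee\rho$ has $s$ classes, then $2^{s-1}$ such sets contain $u_0$. Hence $\langle v_\pi,v_\rho\rangle=1$ if and only if $\pi\vee\rho=\{U\}$.

Scan $\mathcal F$ by nondecreasing weight, and select an entry if its vector is not in the span of the vectors selected before. At most $2^{|U|-1}$ entries are selected. If a basis of the span is maintained in echelon form, each entry takes time $O(4^{|U|})$. For every $\pi\in\mathcal F$, the vector $v_\pi$ is a sum of vectors $v_{\pi'}$ of selected entries of no greater weight. If $\langle v_\pi,v_\rho\rangle=1$, then $\langle v_{\pi'},v_\rho\rangle=1$ for one of them.
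\end{proof}

\section*{Glossary}

\small
\renewcommand{\arraystretch}{1.3}
\begin{longtable}[l]{@{}lp{0.76\textwidth}@{}}
$P$, $N$, $q$ & set of jobs, number of jobs, number of colors\\
$p_i$, $t_i$, $h_i$ & $i$-th job in order of temperature, its temperature, its hub\\
$T(S)$, $C(S)$ & total temperature change and number of color changes of $S$\\
$\hat k$, $r$ & bound on the color changes, surplus $\hat k-(q-1)$\\
$\delta_i$ & length $t_{i+1}-t_i$ of gap $i$\\
$w$ & largest number of links spanning one gap\\
$(K,\mu)$ & plan, given by the kept links and the numbers of connectors\\
$d_i(K)$ & number of kept links spanning gap $i$\\
$H(K,\mu)$, $\ell(K,\mu)$ & multigraph and length of a plan\\
$H_x$, $U_x$, $\pi(x)$ & multigraph, terminals and partition of a prefix $x$\\
$\Gamma$, $\Gamma_\theta$ & search graph, graph of narrow nodes and shortcuts
\end{longtable}

\end{document}
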